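\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\mse}{mse}
\newcommand{\eps}{\varepsilon}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{Optimal code sizes for pure-loss bosonic channels under a mean photon-number constraint, to within a constant factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The pure-loss bosonic channel describes an optical link whose only imperfection is attenuation. Wilde, Renes, and Guha gave a second-order lower bound on the number of messages that $n$ uses of it can carry under a mean photon-number constraint, and the optimal first-order term has since been identified. We determine the logarithm of this number up to a bounded remainder. Fix a transmissivity $0<\eta<1$, a photon number $N_S>0$ per use, averaged over messages, and an average error $0<\eps<1$. As $n\to\infty$, our explicit lower and upper bounds differ by less than $3.31+1.25\log(1+(1-\eps)/(\eta N_S))$ nats. The upper bound covers entangled codewords and collective receivers. The lower bound uses superpositions of total photon numbers with a spread of order $(n/\log n)^{1/4}$, and the best codes whose codewords commute with the total photon number are smaller by a factor of this order. When the error decays exponentially with a sufficiently small exponent, we find the optimal rate and show that such superpositions strictly increase it.
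\end{abstract}

\section{Introduction}

How many messages can light of limited energy carry through a lossy link? For many channel uses and vanishing error, the answer is known. Building on the coding theorem of Holevo \cite{Hol} and Schumacher and Westmoreland \cite{SW}, Giovannetti \textit{et al}.~\cite{GGL} showed that the pure-loss channel $\cN_\eta$ with $N_S$ input photons per use has capacity $g(\eta N_S)$, where
\begin{equation}
g(t)\equiv(t+1)\log(t+1)-t\log t .
\end{equation}
(Our logarithms are natural.) Corrections for a finite number of uses were worked out for classical channels in \cite{Str,Hay,PPV} and for finite-dimensional classical-quantum channels in \cite{TT}.

Let $M^*(\cN_\eta^{\otimes n},N_S,\eps)$ be the size of the largest code for $n$ uses with average error at most $\eps$ and mean total photon number at most $nN_S$. Using coherent states, Wilde, Renes, and Guha \cite{WRG} obtained
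\begin{equation}\label{eq:WRG}
\log M^*(\cN_\eta^{\otimes n},N_S,\eps)\ge ng(\eta N_S)+\sqrt{nv_0}\,\Phi^{-1}(\eps)+O(\log n),
\end{equation}
where $v_0$ is the entropy variance of the thermal output and $\Phi$ is the standard normal distribution function. They asked whether a matching upper bound holds under a suitable photon-number constraint.

Recent work shows how much the constraint matters. With only the mean constrained, the sender can save photons by giving up on some transmissions, as Wilde and Winter observed \cite{WW}. Adesso, Lami, and Giovannetti \cite[Theorem~6]{ALG} found the resulting first-order rate:
\begin{equation}\label{eq:ALG}
\log M^*(\cN_\eta^{\otimes n},N_S,\eps)=ng\big(\eta N_S/(1-\eps)\big)+o(n).
\end{equation}
Mahmood, Wagner, and Wilde \cite{MWW} instead added a constraint on the variance of the total photon number. In that model they obtained the optimal $\sqrt n$ term for phase-insensitive channels, with remainder $O(\log n)$, by placing number states in randomly chosen modes. Their expansion requires the variance constraint and does not apply to $M^*$. For $M^*$ itself, \eqref{eq:ALG} leaves $o(n)$ nats undetermined, and we know of no published result that identifies a further term.

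\section{Summary of Results}

We reduce this uncertainty to an explicit constant. The channel $\cN_\eta$ mixes its input with the vacuum on a beam splitter of transmissivity $\eta$ and discards the reflected mode. Let $\varphi\equiv\Phi'$ and, for large $n$, set
\begin{gather}
x\equiv\frac{\eta N_S}{1-\eps},\qquad \beta\equiv\log\Big(1+\frac1x\Big),\qquad s\equiv\sqrt{(1-\eta)nx},\qquad z\equiv\sqrt{\log\frac{nx}{2\pi(1-\eta)}},\\
w\equiv\sqrt{\frac{s}{\beta\eta^2z}},\qquad
\kappa\equiv nx\,\Phi(z)-sz+\frac{1-2\eta}{6}z^2+\frac{5-\eta}{6},\\
A_n\equiv ng(\kappa/n)+\frac12\log\frac{w^2}{nx(1+x)}-\log(1-\eps).
\end{gather}
Thus $\varphi(z)=s/(nx)$, and $w$ is of order $(n/\log n)^{1/4}$. Our main result is the following.

\begin{theorem}\label{thm:main}
Fix $\eta,\eps\in(0,1)$ and $N_S>0$. As $n\to\infty$,
\begin{equation}\label{eq:main}
-\log\frac e2-\beta-o(1)\ \le\ \log M^*(\cN_\eta^{\otimes n},N_S,\eps)-A_n\ \le\ 3+\frac\beta4+o(1).
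\end{equation}
\end{theorem}

The two constants differ by less than $4.2$ nats whenever $\eta N_S\ge1$. Expanding $g$ about $x$ and writing $V\equiv(1-\eta)x\beta^2$ gives
\begin{multline}\label{eq:expanded}
\log M^*(\cN_\eta^{\otimes n},N_S,\eps)=ng(x)-\sqrt{nV}\Big(z+\frac{\Phi(-z)}{\varphi(z)}\Big)\\
+\Big(\frac{(1-2\eta)\beta}{6}-\frac{1-\eta}{2(1+x)}-\frac14\Big)\log n-\frac14\log\log n+O(1).
\end{multline}
In particular, the leading correction to \eqref{eq:ALG} is $-\sqrt{Vn\log n}$. Yang, Caire, Durisi, and Polyanskiy \cite{YCDP} found a correction of this form for the classical Gaussian channel with a long-term power constraint, and we borrow their use of a tangent line through the origin to optimize the energy distribution. The quantity $V$ is the information variance of \cite{MWW} at photon number $N_S/(1-\eps)$.

Number-state codewords do not attain \eqref{eq:expanded}. Define $M^\circ$ in the same way as $M^*$, but allow only codewords that commute with the total photon number. This class includes the codewords of \cite{MWW}.

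\begin{theorem}\label{thm:fock}
Under the assumptions of Theorem~\ref{thm:main},
\begin{equation}
\log M^*(\cN_\eta^{\otimes n},N_S,\eps)-\log M^\circ(\cN_\eta^{\otimes n},N_S,\eps)=\frac14\log\frac{n}{\log n}+O(1).
\end{equation}
\end{theorem}

At exponentially small error, the same methods reveal a difference that is linear in $n$. Let
\begin{equation}
E_N(t)\equiv t\log\frac{t}{\eta N}+(N-t)\log\frac{N-t}{(1-\eta)N},\qquad E\equiv E_{N_S}.
\end{equation}

\begin{theorem}\label{thm:exp}
Fix $\eta\in(0,1)$ and $N_S>0$. There is $y_0\in(0,\eta N_S)$ such that, for every $y\in(y_0,\eta N_S)$ and $\eps_n\equiv e^{-nE(y)}$,
\begin{align}
\lim_{n\to\infty}\tfrac1n\log M^*(\cN_\eta^{\otimes n},N_S,\eps_n)&=g(y)+E(y),\\
\limsup_{n\to\infty}\tfrac1n\log M^\circ(\cN_\eta^{\otimes n},N_S,\eps_n)&\le g(y).
\end{align}
\end{theorem}

In the setting of Theorem~\ref{thm:main}, one nat corresponds to a change of order $1/n$ in the error probability, so probabilities must be controlled to within $o(1/n)$. The one-shot theorem of \cite{WRG} loses a multiple of $\log n$ at this precision and covers only pure outputs. We replace it with two bounds. The coding bound expresses the error through a linear prediction problem for the output amplitudes. The converse bound splits the output according to the number of lost photons.

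Section~\ref{sec:prelim} collects notation and cited facts, and Section~\ref{sec:oneshot} proves the two one-shot bounds. Section~\ref{sec:fixed} derives Theorem~\ref{thm:main} from them, using binomial estimates proved in Appendix~\ref{app}. Section~\ref{sec:compare} proves Theorems~\ref{thm:fock} and~\ref{thm:exp}, and we close with open questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Photon-number sectors}

Let $\Pi_k$ project onto the $k$-photon subspace of $n$ modes. Its rank $d_k=\binom{n+k-1}{k}$ is nondecreasing in $k$. For $k/n$ in a compact subset of $(0,\infty)$, Stirling's formula gives
\begin{equation}\label{eq:stirling}
\log d_k=ng(k/n)-\tfrac12\log\big(2\pi k(n+k)/n\big)+O(1/n).
\end{equation}
Put $b(k,L)\equiv\binom Lk\eta^k(1-\eta)^{L-k}$, which is zero unless $0\le k\le L$, and $F_K(L)\equiv\sum_{k\ge K}b(k,L)$.

Let $\omega$ be an $n$-mode input with photon-number distribution $P(L)\equiv\Tr\{\Pi_L\omega\}$. Counting the discarded photons gives a decomposition $\cN_\eta^{\otimes n}(\omega)=\sum_{\ell\ge0}\rho^{(\ell)}$ into positive operators. Since beam splitters conserve photon number,
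\begin{equation}\label{eq:split}
\Tr\{\Pi_k\rho^{(\ell)}\}=P(k+\ell)\,b(k,k+\ell).
\end{equation}
For the single-mode input $\sum_L\sqrt{P(L)}|L\rangle$, we have $\rho^{(\ell)}=|\phi_\ell\rangle\langle\phi_\ell|$ with
\begin{equation}\label{eq:phi}
|\phi_\ell\rangle=\sum_k\sqrt{P(k+\ell)\,b(k,k+\ell)}\,|k\rangle .
\end{equation}
Passive interferometers represent $U(n)$ on the $n$-mode space. Their action commutes with $\cN_\eta^{\otimes n}$, and the ranges of the $\Pi_k$ are inequivalent irreducible subspaces.

\subsection{Three known formulas}

The first is the lattice Edgeworth expansion \cite[Chapter~VI]{Pet}. Let $W$ be a sum of $K$ independent copies of an integer-valued variable with span one, finite fourth moment, and second and third central moments $\mu_2,\mu_3$. With $\tau\equiv\sqrt{K\mu_2}$ and $y\equiv(L-\mathbb EW)/\tau$, uniformly over integers $L$,
\begin{equation}\label{eq:edge}
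\Pr\{W>L\}=\Phi(-y)+\frac{\varphi(y)}{\tau}\Big(\frac{\mu_3}{6\mu_2}(y^2-1)-\frac12\Big)+O\Big(\frac{(1+|y|^5)\varphi(y)}{K}\Big)+o\Big(\frac1K\Big).
\end{equation}

The second is the Yovits--Jackson formula for the causal filtering error of a stationary process in white noise \cite{YJ,Sny}. We need it for the covariance $R(y)\equiv e^{-y^2/8}$, whose spectral density is $S(\zeta)\equiv\sqrt{8\pi}\,e^{-2\zeta^2}$. For $t>0$,
\begin{align}
\mse(t)&\equiv\inf_h\Big\{1-2\int hR+\iint h(y)h(y')R(y-y')\,dy\,dy'+t\int h^2\Big\}\notag\\
&=t\int_{\mathbb R}\log\Big(1+\frac{S(\zeta)}t\Big)\frac{d\zeta}{2\pi}.\label{eq:YJ}
\end{align}
The infimum is over real $h\in L^2(0,\infty)$. By density, continuous $h$ with compact support suffice.

The third holds for operators $0\le A\le G$ in finite dimension, with $(\cdot)_+$ the positive part:
\begin{equation}\label{eq:HT}
\int_0^\infty\Tr\{A(G+y)^{-1}A(G+y)^{-1}\}\,dy=2\int_0^1\Tr(A-\gamma G)_+\,d\gamma .
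\end{equation}
For states with equal supports, Hirche and Tomamichel \cite[Eq.~(1.7) and Lemma~2.5]{HT}, following Frenkel \cite{Fre}, prove this with $\gamma$ ranging over $(0,\infty)$. Rescaling and continuity in $A$ give \eqref{eq:HT}.

\subsection{Communication codes for pure-loss channels}

A code of size $M$ consists of arbitrary $n$-mode states $\omega_1,\dots,\omega_M$ and a positive operator-valued measure $\{\Lambda_m\}$ on the $n$ output modes. Its average error is
\begin{equation}
p_{\rm err}\equiv1-\frac1M\sum_m\Tr\{\Lambda_m\cN_\eta^{\otimes n}(\omega_m)\}.
\end{equation}
We write $P_m$ for the photon-number distribution of $\omega_m$.

\begin{definition}
$M^*(\cN_\eta^{\otimes n},N_S,\eps)$ is the largest size of a code with $p_{\rm err}\le\eps$ and $\frac1M\sum_{m,L}LP_m(L)\le nN_S$.
\end{definition}

\section{One-shot coding for pure-loss channels}\label{sec:oneshot}

A sector with $d_k\ll M$ is too small to distinguish the messages by itself. The receiver can still make use of it if its amplitude can be predicted from the amplitudes in larger sectors. The next theorem makes this quantitative.

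\begin{theorem}\label{thm:ach}
Let $\omega$ be a single-mode state with bounded photon number, and put $\rho\equiv\cN_\eta(\omega)$ and $p_k\equiv\langle k|\rho|k\rangle$. Fix an integer $J\ge0$. For $k\le J$ define
\begin{equation}
\mathcal E_k(t)\equiv\inf_{v\in\operatorname{span}\{|j\rangle:\,j>J\}}\Big\{\big(\langle k|-\langle v|\big)\rho\big(|k\rangle-|v\rangle\big)+t\|v\|^2\Big\}.
\end{equation}
For every $M$ there is a code of size $M$, all of whose codewords have the photon-number distribution of $\omega$, such that
\begin{equation}\label{eq:ach}
p_{\rm err}\le\sum_{k\le J}e_k+\sum_{k>J}\frac{Mp_k}{d_k},\qquad e_k\equiv\int_0^12u\,\mathcal E_k\Big(\frac{1-u}{u}\,\frac{Mp_k}{d_k}\Big)du .
\end{equation}
\end{theorem}

\begin{proof}
\textbf{Codebook Construction.} As is done for number states in \cite{MWW}, choose independent Haar-random interferometers $U_m$ and set $\omega_m\equiv U_m(\omega\otimes\Omega)U_m^\dagger$, where $\Omega$ is the vacuum of $n-1$ modes. The outputs are $\rho_m=U_m(\rho\otimes\Omega)U_m^\dagger$. They lie in a common finite-dimensional subspace, and Schur's lemma gives $\mathbb E\rho_m=\sum_kp_k\Pi_k/d_k$.

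\textbf{Decoding.} We use the measurement of Beigi and Tomamichel \cite{BT}:
\begin{equation}
\Lambda_m\equiv\int_0^\infty(G+y)^{-1}\rho_m(G+y)^{-1}dy,\qquad G\equiv\sum_m\rho_m .
\end{equation}
These operators sum to the projector onto the support of $G$. The kernel of $G$ is assigned to any outcome.

\textbf{Error Analysis.} By \eqref{eq:HT},
\begin{equation}\label{eq:layer}
\Tr\{\Lambda_m\rho_m\}=\int_0^12u\,\Tr\Big(\rho_m-\frac{1-u}{u}\sum_{m'\ne m}\rho_{m'}\Big)_+du .
\end{equation}
Fix $u$ and a single-mode projector $T$. Testing with $U_m(T\otimes\Omega)U_m^\dagger$ and using independence, we find that the expectation of the trace on the right is at least
\begin{equation}\label{eq:test}
1-\Tr\{(I-T)\rho\}-\frac{1-u}{u}\sum_k\frac{Mp_k}{d_k}\langle k|T|k\rangle .
\end{equation}
Given vectors $v_0,\dots,v_J$ supported above $J$, let $X$ be the matrix with columns $|k\rangle-|v_k\rangle$, and let $T$ project onto the orthogonal complement of its range. The matrix $X^\dagger X$ is the identity plus the Gram matrix of the $v_k$. Hence
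\begin{equation}
I-T=X(X^\dagger X)^{-1}X^\dagger\le XX^\dagger=\sum_{k\le J}\big(|k\rangle-|v_k\rangle\big)\big(\langle k|-\langle v_k|\big).
\end{equation}
For $k\le J$ we also have $T|k\rangle=T|v_k\rangle$, so $\langle k|T|k\rangle\le\|v_k\|^2$. For $k>J$ use $\langle k|T|k\rangle\le1$. Insert these bounds in \eqref{eq:test}, optimize each $v_k$, and integrate over $u$. The expected error then satisfies \eqref{eq:ach}, and so does the error of some codebook.
\end{proof}

\begin{remark}
Reducing the decoding error to binary tests without a slack parameter follows Cheng \cite{Che}, and \eqref{eq:layer} is closely related to the decomposition of this measurement by Cheng and Liu \cite{CL}. The step specific to our problem is the choice of $T$.
\end{remark}

Our converse is of the hypothesis-testing type \cite{HN,PPV}. It rests on a harmonic-mean form of the Nussbaum--Szko{\l}a inequality \cite{NS} (see also \cite{CL2}), whose short proof we include.

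\begin{lemma}\label{lem:NS}
Let $\rho\ge0$ have trace $\lambda\in(0,\infty)$, let $\sigma\ge0$ have finite rank, and let $0\le\Lambda\le I$. Then $\Tr\{\Lambda\rho\}\le\Tr\{\Lambda\sigma\}+\Tr\{\rho\,\lambda(\lambda+\sigma)^{-1}\}$.
\end{lemma}

\begin{proof}
Let $\rho$ and $\sigma$ have eigenvalues $r_i$ and $s_j$, with orthonormal eigenbases $\{a_i\}$ and $\{c_j\}$. Since $\Lambda\ge\Lambda^2$ and $I-\Lambda\ge(I-\Lambda)^2$, the Cauchy--Schwarz inequality gives
\begin{align*}
\Tr\{(I-\Lambda)\rho\}+\Tr\{\Lambda\sigma\}&\ge\sum_{i,j}\Big(r_i|\langle a_i|I-\Lambda|c_j\rangle|^2+s_j|\langle a_i|\Lambda|c_j\rangle|^2\Big)\\
&\ge\sum_{r_is_j>0}\frac{r_is_j}{r_i+s_j}|\langle a_i|c_j\rangle|^2 .
\end{align*}
As $r_i\le\lambda$, the last sum is at least $\Tr\{\rho\,\sigma(\lambda+\sigma)^{-1}\}$. Rearranging proves the claim.
\end{proof}

\begin{theorem}\label{thm:conv}
Let $\sigma_{\ell,k}\ge0$ be a finitely supported array. For a distribution $P$, set $\lambda_\ell\equiv\sum_LP(L)b(L-\ell,L)$ and
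\begin{equation}
B(P)\equiv\sum_{\ell:\,\lambda_\ell>0}\ \sum_kP(k+\ell)\,b(k,k+\ell)\,\frac{\lambda_\ell}{\lambda_\ell+\sigma_{\ell,k}} .
\end{equation}
Every code of size $M$ satisfies
\begin{equation}
1-p_{\rm err}\le\frac1M\sum_mB(P_m)+\frac1M\sum_{\ell,k}\sigma_{\ell,k}d_k .
\end{equation}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:NS} to $\Lambda_m$, the part $\rho_m^{(\ell)}$ of the $m$th output, and $\sum_k\sigma_{\ell,k}\Pi_k$. Then sum over $\ell$ and $m$, using \eqref{eq:split} and $\sum_m\Lambda_m=I$.
\end{proof}

\section{Coding rates at fixed error}\label{sec:fixed}

\subsection{Photon-number constraint}

Let $K=K_n$ be any integers for which $K-\kappa$ is bounded. Let $L_*$ minimize $L/F_K(L)$ over $L\ge K$, and let $c$ be the minimum. This is the least number of photons spent per unit probability of delivering at least $K$ of them. Therefore
\begin{equation}
\Delta(L)\equiv L/c-F_K(L)\ge0\quad\text{for all }L\ge0,\qquad\Delta(L_*)=0 .
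\end{equation}
Define $\delta\equiv1/(nx)$ and the integer windows
\begin{equation}
\cI\equiv\{L:|L-L_*|\le n^{1/3}\},\qquad\cK\equiv\{k:|k-K|\le\log^2n\}.
\end{equation}
By \eqref{eq:stirling}, $g'(x)=\beta$, and $\kappa/n=x+O(z/\sqrt n)$, we have uniformly in $k\in\cK$
\begin{equation}\label{eq:dims}
(1-\eps)e^{A_n}/d_k=(1+o(1))\sqrt{2\pi}\,w\,e^{\beta(\kappa-k)} .
\end{equation}

\begin{lemma}\label{lem:count}
We have $L_*=(1+o(1))nN_S/(1-\eps)$, and the following hold uniformly in $j,k,\ell,L$.
\begin{enumerate}
\item[(a)] $nN_S/c=(1-\eps)\big(1-\delta(K-\kappa)\big)+o(\delta)$.
\item[(b)] $b(k,L)=\delta(1+O(n^{-1/7}))$ if $|k-K|\le3n^{1/3}$ and $|L-L_*|\le3n^{1/3}$.
\item[(c)] $\Delta(L_*+j)=(1+o(1))\,\delta j^2/(2\beta w^2)+o(\delta)$ if $|j|\le n^{1/3}$.
\item[(d)] $\sum_{k\in\cK}b(k,L)\le o(1)(\delta+\Delta(L))$ if $L\notin\cI$.
\item[(e)] $b(L-\ell,L)\le\delta+o(1)(\delta+\Delta(L))$ for all $L$ if $|\ell-(L_*-K)|\le2n^{1/3}$.
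\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app}. Below, (a)--(e) refer to this lemma.

\subsection{Proof of the lower bound in Theorem~\ref{thm:main}}

Fix $a<\log2-1-\beta$ and take $K=\lfloor\kappa\rfloor$. It suffices to work along subsequences on which $\kappa-K$ converges. Let $P(L)$ be proportional to $e^{-(L-L_*)^2/(2w^2)}$ on $\cI$ and zero elsewhere. Its mean is $L_*$ and its variance is $(1+o(1))w^2$. Apply Theorem~\ref{thm:ach} to the state $\sum_L\sqrt{P(L)}|L\rangle$, with $J=\max\cK$ and $M'\equiv\lceil(1-\eps)e^{A_n+a}\rceil$ messages.

By \eqref{eq:phi}, (b), and comparison of a Gaussian sum with its integral,
\begin{equation}\label{eq:kernel}
\langle k|\rho|k'\rangle=\delta\Big[R\Big(\frac{k-k'}{w}\Big)+O(n^{-1/7})\Big]\qquad\text{for }|k-K|,|k'-K|\le n^{1/3}.
\end{equation}
Together with \eqref{eq:dims}, this gives for $k\in\cK$
\begin{equation}
M'p_k/d_k=(1+o(1))\,\delta w\,t_k,\qquad t_k\equiv\sqrt{2\pi}\,e^{a+\beta(\kappa-k)} .
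\end{equation}
The last sum in \eqref{eq:ach} is at most $M'/d_J=o(\delta)$. We bound $e_k$ in three ways.

First, the choice $v=0$ gives $\mathcal E_k\le p_k$, and so $e_k\le p_k$.

Second, let $k\in\cK$ and $0<t\le1$. Take $v=q^{-1}\sum_{j=1}^q|J+j\rangle$ with $q=\lceil w\sqrt t\rceil$. The coefficients of $|k\rangle-|v\rangle$ sum to zero, and their absolute values sum to two. On their support, every entry \eqref{eq:kernel} equals $\delta[1+O(t+n^{-1/7})]$. Since $\|v\|^2=1/q$, we get $\mathcal E_k(\delta wt)=\delta\,O(\sqrt t+n^{-1/7})$. The choice $v=0$ extends this to $t>1$. Integration over $u$ gives
\begin{equation}
e_k=\delta\,O\big(\sqrt{t_k}+n^{-1/7}\big)\qquad(k\in\cK).
\end{equation}

Third, let $k-K$ be fixed, so that $t_k$ converges. For continuous $h$ with compact support in $(0,\infty)$, take $v=w^{-1}\sum_{j\ge1}h(j/w)|J+j\rangle$. By \eqref{eq:kernel}, the expression minimized in $\mathcal E_k(\delta wt)$, divided by $\delta$, converges as a Riemann sum to the expression minimized in \eqref{eq:YJ}. The convergence is locally uniform in $t$. Optimizing $h$ for each $u$ and applying Fatou's lemma, with the bound $\mathcal E_k\le2\delta$, yields
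\begin{equation}
e_k\le\delta\big(\Psi(t_k)+o(1)\big),\qquad\Psi(t)\equiv\int_0^12u\mse\Big(\frac{1-u}{u}t\Big)du .
\end{equation}

To sum $\Psi(t_k)$, let $\gamma$ be uniform on $(0,1)$, let $u$ have density $2u$ on $(0,1)$, and let $\zeta$ have the Gaussian density $S/(2\pi)$, all independent. Formula \eqref{eq:YJ} says that $\Psi(t)=\mathbb E\{t/(t+Y)\}$ for $Y\equiv\gamma S(\zeta)u/(1-u)$. Here $\log Y$ is integrable, and
\begin{equation}
\mathbb E\log Y=-1+\big(\log\sqrt{8\pi}-\tfrac12\big)+1 .
\end{equation}
For fixed $Y$, the function $k\mapsto t_k/(t_k+Y)$ is a decreasing logistic curve with midpoint $\kappa+(a+\log\sqrt{2\pi}-\log Y)/\beta$. Bounding its value at $k$ by its integral over $[k-1,k]$ and averaging over $Y$ gives
\begin{equation}\label{eq:Theta}
\sum_{k\in\mathbb Z}\big(\Psi(t_k)-\mathbf 1_{k<K}\big)\le\Theta\equiv\kappa-K+1+\frac{a+\frac12-\log2}{\beta}.
\end{equation}
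The series converges absolutely, uniformly in $\kappa-K\in[0,1]$.

Use the first bound for $k<K-H$, the third for $|k-K|\le H$, and the second for $K+H<k\le J$. The last range contributes $\delta\,O(e^{-\beta H/2})+o(\delta)$. Letting $n\to\infty$ and then $H\to\infty$ shows that the error is at most $\sum_{k<K}p_k+\delta\Theta+o(\delta)$. By (c), the success probability is therefore at least
\begin{equation}
\sum_LP(L)F_K(L)-\delta\Theta-o(\delta)=\frac{L_*}{c}-\delta\Big(\frac1{2\beta}+\Theta\Big)-o(\delta).
\end{equation}

Now add vacuum codewords, with zero decoding operators, until there are $M\equiv\lceil M'L_*/(nN_S)\rceil$ messages. The photon-number constraint holds, and $\log M=A_n+a+o(1)$. The success probability is multiplied by $M'/M=nN_S/L_*-o(\delta)$. By (a), it is now at least
\begin{equation}
(1-\eps)\Big[1-\frac\delta\beta\big(a+\beta+1-\log2\big)\Big]-o(\delta),
\end{equation}
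which exceeds $1-\eps$ for large $n$. \qed

\subsection{Proof of the upper bound in Theorem~\ref{thm:main}}

Fix $a>3+\beta/4$ and a small $\xi>0$. Suppose that a code meets the photon-number constraint and has $M\ge e^{A_n+a}$ messages. Take $K=\lceil\kappa+a/\beta\rceil$, and for $L\in\cI$ define
\begin{equation}
\theta_L\equiv\kappa+\frac1\beta\Big(a-(1-\xi)\frac{(L-L_*)^2}{2w^2}\Big)\le K,\qquad r_{k,L}\equiv\min\{1,e^{\beta(k-\theta_L)/2}\}.
\end{equation}
We apply Theorem~\ref{thm:conv} with
\begin{equation}
\sigma_{\ell,k}\equiv\begin{cases}\delta\,(1/r_{k,k+\ell}-1)&\text{if }k\in\cK\text{ and }k+\ell\in\cI,\\ n^2&\text{if }k<\min\cK\text{ and }\ell\le n^2,\\ 0&\text{otherwise.}\end{cases}
\end{equation}

Consider first $\sum\sigma_{\ell,k}d_k/M$. By \eqref{eq:dims}, the entries equal to $n^2$ contribute $O(n^5e^{-\beta\log^2n})=o(\delta)$. An entry of the first kind, with $L=k+\ell$, contributes at most
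\begin{equation}
(1+o(1))(1-\eps)\,\delta\,\frac{e^{-(1-\xi)(L-L_*)^2/(2w^2)}}{\sqrt{2\pi}\,w}\,\big(r_{k,L}-r_{k,L}^2\big).
\end{equation}
As a function of real $k$, the last factor is unimodal, with integral $1/\beta$ and maximum $1/4$. Its sum over integers is thus at most $1/\beta+1/4$, and
\begin{equation}\label{eq:trace}
\frac1M\sum_{\ell,k}\sigma_{\ell,k}d_k\le(1-\eps)\,\delta\,\frac{1/\beta+1/4}{\sqrt{1-\xi}}+o(\delta).
\end{equation}

Next let $P$ be any distribution with finite mean, and put $\bar\Delta\equiv\sum_LP(L)\Delta(L)$. The following estimates are uniform in $P$. With $L=k+\ell$, the terms of $B(P)$ fall into four groups.
\begin{enumerate}
\item The terms with $k\ge K$ contribute $\sum_LP(L)F_K(L)$.
\item The terms with $k<\min\cK$ contribute at most $n^{-2}$ when $\ell\le n^2$. When $\ell>n^2$, they contribute $o(\delta)$ by Hoeffding's inequality.
\item The terms with $\min\cK\le k<K$ and $L\notin\cI$ contribute $o(1)(\delta+\bar\Delta)$ by (d).
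\item The remaining terms have $\min\cK\le k<K$ and $L\in\cI$.
\end{enumerate}
In the fourth group, (e) gives $\lambda_\ell\le\nu\delta$ with $1\le\nu\le1+o(1)(1+\bar\Delta/\delta)$. Writing $r=r_{k,L}$, we have
\begin{equation}
\frac{\lambda_\ell}{\lambda_\ell+\sigma_{\ell,k}}\le\frac{\nu}{\nu-1+1/r}\le r+(\nu-1)\,r\,\mathbf 1_{r<1}.
\end{equation}
The sum of $r\mathbf 1_{r<1}$ over $k$ is a bounded geometric series. By (b) and $|\cK|n^{-1/7}\to0$, this group therefore contributes at most
\begin{equation}
\delta\sum_{L\in\cI}P(L)\sum_{k<K}r_{k,L}+o(1)(\delta+\bar\Delta).
\end{equation}
Since $r_{k,L}$ is nondecreasing in $k$, the inner sum is at most its integral over $(-\infty,K]$. With $\Gamma\equiv K-\kappa+(2-a)/\beta>0$, part (c) gives
\begin{equation}
\delta\sum_{k<K}r_{k,L}\le\delta\big(K-\theta_L+2/\beta\big)\le\delta\Gamma+(1-\xi/2)\Delta(L)+o(\delta).
\end{equation}
For large $n$, the total coefficient of $\bar\Delta$ in the four groups is below one. Since $F_K(L)+\Delta(L)=L/c$, we obtain
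\begin{equation}\label{eq:B}
B(P)\le\frac1c\sum_LLP(L)+\delta\Gamma P(\cI)+o(\delta).
\end{equation}

By Markov's inequality, the average of $P_m(\cI)$ over messages is at most $nN_S/\min\cI=1-\eps+o(1)$. Combining Theorem~\ref{thm:conv}, \eqref{eq:trace}, \eqref{eq:B}, and (a) gives
\begin{equation}
1-p_{\rm err}\le(1-\eps)\Big[1+\frac\delta\beta\Big(2-a+\frac{1+\beta/4}{\sqrt{1-\xi}}+o(1)\Big)\Big].
\end{equation}
For sufficiently small $\xi$ and large $n$, this is less than $1-\eps$. Hence $M^*<e^{A_n+a}$. \qed

\begin{remark}
Suppose that the mean constraint is imposed on each codeword separately. The upper bound still applies. For the lower bound, keep the $M'$ messages and mix each codeword with the vacuum, giving the codeword weight $nN_S/L_*$, as in \cite{WW}. The same estimate of the success probability holds, and the left side of \eqref{eq:main} decreases by $\log(1/(1-\eps))$. Thus \eqref{eq:expanded} holds under either reading of the constraint.
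\end{remark}

\section{Comparison with number-state codes}\label{sec:compare}

\subsection{Fixed error}

\begin{proof}[Proof of Theorem~\ref{thm:fock}]
By Theorem~\ref{thm:main} and \eqref{eq:dims}, it suffices to show that $M^\circ$ is of order $d_{\lfloor\kappa\rfloor}$.

For the upper bound, take $K=\lceil\kappa\rceil+1$ and
\begin{equation}
\sigma\equiv\sum_{k<\min\cK}\Pi_k+2\delta\sum_{\min\cK\le k<K}\Pi_k,\qquad\Tr\sigma=O(\delta d_K).
\end{equation}
An input with exactly $L$ photons has a block-diagonal output $\rho$, whose $k$th block is at most $b(k,L)\Pi_k$. Using (b) for $L\in\cI$ and (d) otherwise, we get
\begin{equation}
\Tr(\rho-\sigma)_+\le F_K(L)+\Delta(L)+o(\delta)=L/c+o(\delta).
\end{equation}
Every allowed codeword is a mixture of such inputs. Hence $1-\eps\le nN_S/c+o(\delta)+\Tr\sigma/M$, and (a) forces $M=O(d_K)$.

For the lower bound, take $K=\lfloor\kappa-x-2\rfloor$. Apply Theorem~\ref{thm:ach} to $|L_*\rangle$ with $J=K-1$, $v=0$, and $d_K$ messages. By (b), \eqref{eq:dims}, and $\sum_{j\ge0}e^{-\beta j}=1+x$, the success probability is at least $L_*/c-\delta(1+x)-o(\delta)$. After vacuum codewords are added as before, (a) shows that it is at least $(1-\eps)(1+\delta)-o(\delta)$.
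\end{proof}

\subsection{Exponentially small error}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
We use $b(k,L)=\exp\{-nE_{L/n}(k/n)+O(\log n)\}$, valid for $0\le k\le L=O(n)$.

\textbf{Upper Bounds.} Fix $y'\in(y,\eta N_S)$ and let $\sigma\equiv\sum_{k\le ny'}\Pi_k$, so that $\Tr\sigma=e^{ng(y')+o(n)}$. An input with mean photon number at most $nN_S+1$ contains at most $nN_S+2$ photons with probability at least $1/(nN_S+2)$. Its output $\rho$ therefore satisfies $\Tr\{\sigma\rho\}\ge q$, where $q=e^{-nE(y')-o(n)}$ does not depend on the input. The ratio $\eps_n/q$ decays exponentially.

Apply Lemma~\ref{lem:NS} to each output of a code, with $\lambda=1$, and average over messages. The average input meets the constraint, so $\eps_n\ge q/2-\Tr\sigma/M$. Thus $M\le4\Tr\sigma/q$ for large $n$.

Now suppose that the codewords commute with the total photon number. At least $M/(nN_S+1)$ of them have mean photon number at most $nN_S+1$. At most $2\Tr\sigma$ of these have $\Tr\{\Lambda_m\sigma\}>1/2$. Each of the others has error at least $q/2$, because its output commutes with $\sigma$ and $\sigma\Lambda_m\sigma\le\sigma/2$. Hence
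\begin{equation}
M/(nN_S+1)\le2\Tr\sigma+2M\eps_n/q,
\end{equation}
and $M=O(n\Tr\sigma)$. Letting $y'\downarrow y$ proves both upper bounds.

\textbf{Lower Bound.} Let $\alpha\equiv\eta N_S-y$ be small, and set
\begin{equation}
\mu\equiv\frac{\alpha}{1-\eta},\qquad N'\equiv N_S+\mu,\qquad y_1\equiv y+\alpha^{3/2}.
\end{equation}
Then $y+\mu=\eta N'$, $y_1<\eta N_S<y+\mu$, and $y_1+\mu<N_S$. With $L\equiv\lfloor nN_S\rfloor-1$ and $D\equiv\lfloor n\mu\rfloor$, the state
\begin{equation}
\sqrt{1-n^{-2}}\,|L\rangle+n^{-1}|L+D\rangle
\end{equation}
has mean photon number at most $nN_S$ for large $n$. Apply Theorem~\ref{thm:ach} to it with $J=\lfloor ny_1\rfloor$ and $M=\lfloor e^{n(g(y)+E(y))}\rfloor$.

For $k\le ny$, take $v=0$. These terms total at most $e^{-nE(y)+o(n)}$. For $k=nt$ with $y<t\le y_1$, take
\begin{equation}
|v\rangle=\gamma_k|k+D\rangle,\qquad\gamma_k\equiv\sqrt{\frac{(n^2-1)\,b(k,L)}{b(k+D,L+D)}} .
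\end{equation}
Then $|k\rangle-|v\rangle$ is orthogonal to the vector $|\phi_{L-k}\rangle$ of \eqref{eq:phi}, and it overlaps only $|\phi_{L-k\pm D}\rangle$. Also $p_k\le b(k,L)$, because $k<\eta L$ implies $b(k,L+D)\le b(k,L)$. Therefore
\begin{equation}
e_k\le b(k,L+D)+\gamma_k^2\,b(k+D,L)+M\gamma_k^2\,b(k,L)/d_k .
\end{equation}
These three terms decay with the respective exponents
\begin{gather*}
E_{N'}(t),\qquad E(t)-E_{N'}(t+\mu)+E(t+\mu),\\
g(t)+2E(t)-E_{N'}(t+\mu)-g(y)-E(y).
\end{gather*}
Near its minimum, $E_N(t)=(t-\eta N)^2/(2N\eta(1-\eta))+O(|t-\eta N|^3)$. As $\alpha\to0$, the ratios of the first two exponents to $E(y)$ thus tend to $(1-\eta)^{-2}$ and $1+\eta^2(1-\eta)^{-2}$, uniformly in $t\in[y,y_1]$. Both limits exceed one. The third exponent equals $E(y)$ at $t=y$, and its derivative in $t$ is $g'(\eta N_S)+O(\alpha)>0$. Finally, the last sum in \eqref{eq:ach} is at most $M/d_J$. Its exponent $g(y_1)-g(y)-E(y)$ is of order $\alpha^{3/2}$, whereas $E(y)$ is of order $\alpha^2$.

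For all sufficiently small $\alpha$, the error is therefore at most $e^{-nE(y)+o(n)}$. Running the construction at $y''<y$ gives error at most $\eps_n$ for large $n$, and letting $y''\uparrow y$ completes the proof.
\end{proof}

\section{Conclusion}

For fixed $\eta,\eps\in(0,1)$ and $N_S>0$, we have replaced the lower bound \eqref{eq:WRG} with an expansion of the same quantity that identifies every unbounded term and confines the remainder to an explicit interval. Attaining the expansion requires coherence between different total photon numbers. At exponentially small error near capacity, such coherence changes the optimal rate itself.

Several questions remain. We have not determined the exact constant term, and we do not claim that either constant in \eqref{eq:main} is sharp. Theorems~\ref{thm:main} and~\ref{thm:exp} use quite different superpositions, so it would be interesting to find the best ones for polynomially small error. It is also natural to seek a bounded remainder for thermal and amplifying channels. Our converse relies on counting dimensions, and an extension would have to account for the entropy that those channels add.

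\appendix

\section{Calculation of the Photon-Counting Estimates}\label{app}

Here we prove Lemma~\ref{lem:count}. Let $W$ be the number of Bernoulli($\eta$) trials needed for $K$ successes. Then $F_K(L)=\Pr\{W\le L\}$ and $f(L)\equiv\Pr\{W=L\}=(K/L)\,b(K,L)$. Since $W$ is a sum of $K$ geometric variables, \eqref{eq:edge} applies with
\begin{equation}
\tau=\frac{\sqrt{(1-\eta)K}}{\eta},\qquad y=\frac{L-K/\eta}{\tau},\qquad\frac{\mu_3}{\mu_2}=\frac{2-\eta}{\eta}.
\end{equation}
Stirling's formula gives
\begin{equation}\label{eq:local}
f(L)=\tau^{-1}\varphi(y)\big(1+O(z^3/\sqrt n)\big)\qquad(|y|\le2z).
\end{equation}
We also have the exact ratios
\begin{equation}\label{eq:ratios}
\frac{f(L+1)}{f(L)}=1-\frac{\eta L+1-K}{L+1-K},\qquad\frac{b(k+1,L)}{b(k,L)}=\frac{\eta(L-k)}{(1-\eta)(k+1)} .
\end{equation}
Both are $1+O(\log n/\sqrt n)$ when $|y|\le2\log n$ and $|k-K|\le3n^{1/3}$. In that region, moving $k$ and $L$ by $O(n^{1/3})$ therefore changes $f$ and $b$ by a factor $1+O(n^{-1/7})$. We call this property slow variation.

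\textbf{Location of $L_*$.} Let $y_*$ be the value of $y$ at $L_*$. Evaluating $L/F_K(L)$ at $\lceil K/\eta+\tau z\rceil$ with \eqref{eq:edge} shows that $L_*\le c\le K/\eta+2\tau z$. Hence $F_K(L_*)=L_*/c\ge\eta/2$, and Chebyshev's inequality bounds $y_*$ below by a constant. It follows that $F_K(L_*)=L_*/c\to1$, so $0<y_*\le2z$ and $c=(K/\eta)(1+O(z/\sqrt n))$. Since $\Delta(L_*\pm1)\ge0=\Delta(L_*)$,
\begin{equation}\label{eq:tangent}
f(L_*+1)\le1/c\le f(L_*).
\end{equation}
By \eqref{eq:ratios}, $f(L_*)=(\eta/K)(1+O(z/\sqrt n))$. The same estimate holds for $\varphi(z)/\tau=\eta/\sqrt{nxK}$. Comparing with \eqref{eq:local} gives $y_*=z+O(z^2/\sqrt n)$. In particular, $L_*\sim K/\eta\sim nN_S/(1-\eps)$.

\textbf{Part (a).} By \eqref{eq:edge}, $q\equiv1-F_K(L_*)=O(1/(z\sqrt n))$. Thus $c=L_*(1+q)+o(1)$ and $c-L_*=O(\sqrt n/z)$. Since $L_*\varphi(y_*)/\tau=1+O(z^3/\sqrt n)$, formula \eqref{eq:edge} yields
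\begin{equation}
\eta c=(K+\eta\tau y_*)\big(1+\Phi(-y_*)\big)+\frac{2-\eta}{6}(z^2-1)-\frac\eta2+o(1).
\end{equation}
The derivative of $y\mapsto(K+\eta\tau y)(1+\Phi(-y))$ is $O(z^3)$ between $z$ and $y_*$. We may therefore replace $y_*$ with $z$ at a cost of $o(1)$. Next, $nx\Phi(-z)=(1+o(1))s/z$, so $K=nx-sz-(1+o(1))s/z$. Expanding $\eta\tau=s\sqrt{K/(nx)}$ gives
\begin{equation}
\eta\tau z=sz-\frac{1-\eta}{2}(z^2+1)+o(1),\qquad(K+\eta\tau z)\Phi(-z)=nx\Phi(-z)+o(1).
\end{equation}
Collecting terms, we find
\begin{equation}
\eta c=K+sz+nx\Phi(-z)-\frac{1-2\eta}{6}z^2-\frac{5-\eta}{6}+o(1)=nx+K-\kappa+o(1).
\end{equation}
Part (a) follows from $nN_S/c=(1-\eps)nx/(\eta c)$.

\textbf{Part (b).} We have $b(K,L_*)=(L_*/K)f(L_*)=\delta(1+O(z/\sqrt n))$. Slow variation gives the claim.

\textbf{Part (c).} On $\cI$, the first ratio in \eqref{eq:ratios} is $1-(1+o(1))z/\tau$. With \eqref{eq:tangent}, this gives
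\begin{equation}
\Delta(L_*+j)-\Delta(L_*+j-1)=\frac1c-f(L_*+j)=\frac{z}{c\tau}\big((1+o(1))j+O(1)\big).
\end{equation}
Sum these increments, and use $z/(c\tau)\sim\delta/(\beta w^2)$ and $|j|/w^2\le(1+j^2/w^2)/w$.

The function $f$ decreases for $L\ge K/\eta$, so $\Delta$ is convex there. Since $n^{2/3}/w^2$ is of order $n^{1/6}z$, part (c) implies for large $n$ that
\begin{equation}\label{eq:far}
\Delta(L)\ge\delta n^{1/6}\qquad(L\ge K/\eta,\ L\notin\cI).
\end{equation}

\textbf{Part (d).} If $|y|>\log n$, the sum is $o(\delta)$ by Hoeffding's inequality. Otherwise it is $O(f(L)\log^2n)$ by slow variation, and it suffices to show that $f(L)=O(n^{-1/6})\Delta(L)$. If $y<0$, then $\Delta(L)\ge\frac12-o(1)$ and $f(L)=O(n^{-1/2})$. If $y\ge0$ and $f(L)\le4/c$, use \eqref{eq:far}. If $f(L)>4/c$, then slow variation gives, with $j\equiv\lfloor n^{1/3}\rfloor$,
\begin{equation}
\Delta(L)\ge\Delta(L)-\Delta(L+j)=\sum_{i=1}^{j}\big(f(L+i)-1/c\big)\ge jf(L)/2 .
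\end{equation}

\textbf{Part (e).} Put $h(L)\equiv b(L-\ell,L)$, which vanishes for $L<\ell$. For $L\ge\ell$, the ratio $h(L+1)/h(L)=\eta(L+1)/(L+1-\ell)$ decreases in $L$. At $L_*$ it lies in $[1,1+Cz/\sqrt n]$ for a constant $C>0$. Together with (b), this gives
\begin{equation}
h(L)\le\delta(1+o(1))\exp\{Cz(L-L_*)_+/\sqrt n\},
\end{equation}
which proves (e) for $L\le L_*+n^{1/3}$. If $n^{1/3}<L-L_*\le z\sqrt n/(7C)$, it gives $h(L)=O(\delta n^{1/7})$, which is $o(\Delta(L))$ by \eqref{eq:far}. For larger $L$, the estimate $c-L_*=O(\sqrt n/z)$ shows that $\Delta(L)\ge L/c-1$ is at least a constant times $z/\sqrt n$. Every binomial probability $b(k,L)$ is then $O(n^{-1/2})$, and so again $h(L)=o(\Delta(L))$. \qed

\begin{thebibliography}{99}
\bibitem{ALG} G. Adesso, L. Lami, and V. Giovannetti. Classical capacity of single-mode bosonic Gaussian channels. arXiv:2610.22308, 2026.
\bibitem{BT} S. Beigi and M. Tomamichel. Lower bounds on error exponents via a new quantum decoder. arXiv:2310.09014, 2023.
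\bibitem{Che} H.-C. Cheng. Simple and tighter derivation of achievability for classical communication over quantum channels. \emph{PRX Quantum} 4:040330, 2023.
\bibitem{CL} H.-C. Cheng and P.-C. Liu. Error exponents for quantum packing problems via an operator layer cake theorem. arXiv:2507.06232, 2025.
\bibitem{CL2} H.-C. Cheng and P.-C. Liu. Multiple quantum hypothesis testing: one-shot pairwise bounds and sharp asymptotics. arXiv:2606.06246, 2026.
\bibitem{Fre} P. E. Frenkel. Integral formula for quantum relative entropy implies data processing inequality. \emph{Quantum} 7:1102, 2023.
\bibitem{GGL} V. Giovannetti, S. Guha, S. Lloyd, L. Maccone, J. H. Shapiro, and H. P. Yuen. Classical capacity of the lossy bosonic channel: the exact solution. \emph{Phys. Rev. Lett.} 92:027902, 2004.
\bibitem{Hay} M. Hayashi. Information spectrum approach to second-order coding rate in channel coding. \emph{IEEE Trans. Inf. Theory} 55:4947, 2009.
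\bibitem{HN} M. Hayashi and H. Nagaoka. General formulas for capacity of classical-quantum channels. \emph{IEEE Trans. Inf. Theory} 49:1753, 2003.
\bibitem{HT} C. Hirche and M. Tomamichel. Quantum R\'enyi and $f$-divergences from integral representations. \emph{Commun. Math. Phys.} 405:208, 2024. arXiv:2306.12343.
\bibitem{Hol} A. S. Holevo. The capacity of the quantum channel with general signal states. \emph{IEEE Trans. Inf. Theory} 44:269, 1998.
\bibitem{MWW} A. Mahmood, A. B. Wagner, and M. M. Wilde. Photon-number fluctuations and exact capacity corrections for quantum optical communication. arXiv:2612.18969, 2026.
\bibitem{NS} M. Nussbaum and A. Szko{\l}a. The Chernoff lower bound for symmetric quantum hypothesis testing. \emph{Ann. Statist.} 37:1040, 2009.
\bibitem{Pet} V. V. Petrov. \emph{Sums of Independent Random Variables}. Springer, 1975.
\bibitem{PPV} Y. Polyanskiy, H. V. Poor, and S. Verd\'u. Channel coding rate in the finite blocklength regime. \emph{IEEE Trans. Inf. Theory} 56:2307, 2010.
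\bibitem{SW} B. Schumacher and M. D. Westmoreland. Sending classical information via noisy quantum channels. \emph{Phys. Rev. A} 56:131, 1997.
\bibitem{Sny} J. Snyders. Error expressions for optimal linear filtering of stationary processes. \emph{IEEE Trans. Inf. Theory} 18:574, 1972.
\bibitem{Str} V. Strassen. Asymptotische Absch\"atzungen in Shannons Informationstheorie. \emph{Trans. Third Prague Conf. Inf. Theory}, 689--723, 1962.
\bibitem{TT} M. Tomamichel and V. Y. F. Tan. Second-order asymptotics for the classical capacity of image-additive quantum channels. \emph{Commun. Math. Phys.} 338:103, 2015.
\bibitem{WRG} M. M. Wilde, J. M. Renes, and S. Guha. Second-order coding rates for pure-loss bosonic channels. \emph{Quantum Inf. Process.} 15:1289, 2016. arXiv:1408.5328.
\bibitem{WW} M. M. Wilde and A. Winter. Strong converse for the classical capacity of the pure-loss bosonic channel. \emph{Probl. Inf. Transm.} 50:117, 2014.
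\bibitem{YCDP} W. Yang, G. Caire, G. Durisi, and Y. Polyanskiy. Optimum power control at finite blocklength. \emph{IEEE Trans. Inf. Theory} 61:4598, 2015.
\bibitem{YJ} M. C. Yovits and J. L. Jackson. Linear filter optimization with game theory considerations. \emph{IRE National Convention Record}, part 4, 193--199, 1955.
\end{thebibliography}

\end{document}
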